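# The Least Favorable Prior for a Normal Mean Vector in a Ball with Two Small Caps Removed

Claude

*Autonomous unpublished manuscript*

The least favorable prior for a normal mean vector restricted to a ball places a uniform shell on the boundary sphere. This paper asks what becomes of that shell when a bound on one coordinate cuts two caps off the ball. For every dimension $p\ge2$ and every radius, once the caps are small enough, the shell is replaced by finitely many parallels. The zeros of the Gegenbauer polynomials determine their number to within one. Outside transition intervals of vanishing relative length, the number is found exactly and does not depend on the radius, and an asymptotic equivalent is obtained for the decrease in the minimax risk.

*Key words and phrases:* minimax, bounded normal mean, least favorable prior, Gaussian quadrature.

## 1. INTRODUCTION

Let $X\sim N_p(\theta,I)$ with $p\ge2$, and let $\theta$ be estimated under quadratic loss. Berry [1] studied two kinds of restriction on $\theta$. Under rectangular bounds the least favorable prior has finite support. Under the spherical bound $\|\theta\|\le m$ it is a finite mixture of uniform shells, and for small $m$ it is the single shell $\|\theta\|=m$. What happens when both kinds of bound are imposed? The case considered here is the one in which a single pair of faces of the rectangle just cuts the ball:

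$$B_h=\{\theta:\|\theta\|\le m,\ |\theta_1|\le mh\},\qquad h=\cos\alpha\ \text{ close to } 1 .$$

Casella and Strawderman [2] solved the univariate problem for short intervals. DasGupta [3] showed that small convex sets have least favorable priors on their boundaries, and Marchand and Perron [4] showed that Berry's shell is least favorable whenever $m\le\sqrt p$. Dytso, Poor, Bustin, and Shamai [5] give general qualitative results on the support. Recent counts of support points concern large bounds: Barletta and Dytso [6] bound the number of shells from below, and Fan, Zou, Gao, and Wang [7] obtain an asymptotic count in the related scalar channel capacity problem. These results do not say whether a shell survives a small loss of spherical symmetry.

The main result is Theorem 3.1. Call the set $\{\|\theta\|=m,\ \theta_1=mt\}$ the *parallel* at height $t$, and let $x_n$ be the largest zero of the $n$th Gegenbauer polynomial for the sphere. Fix $p$ and $m$. If $n$ is large and $h$ lies between $x_n$ and $x_{n+1}$, away from the ends of this interval, then the least favorable prior meets the boundary of $B_h$ in exactly $n+1$ parallels. The number of parallels is thus of order $1/\alpha$. When Berry's condition for a single shell holds strictly, these parallels carry the whole prior.

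The reason is that a spherical harmonic of degree $k$ in the prior lowers the Bayes risk by roughly $k^{-k}$. The prior therefore imitates the uniform shell up to the highest degree that the caps permit.

Several ingredients are known. Wu and Verdú [8] used Gaussian quadrature to construct nearly optimal normal mixtures. The relation between empty caps and extreme zeros of orthogonal polynomials appears in the work of Fazekas and Levenshtein [9] and Yudin [10] on spherical designs. Counting zeros or sign changes to control a support is the method of [1, 2, 11]. Near optimality, however, gives no upper bound on the size of a support. The work here is to estimate the risk function of the exact minimax estimator well enough to find the sign of one derivative of very high order.

## 2. PRELIMINARIES

Throughout, $p$ and $m$ are fixed, $r=\|x\|$, and $\phi$ is the standard normal density on $R^p$. The letters $C$, $c$, and $\rho<1$ denote positive constants which may change from line to line.

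A prior $\pi$ has marginal density $f_\pi=\pi*\phi$, Bayes estimator $\delta_\pi=x+\nabla\log f_\pi$, and Bayes risk $\mathcal B(\pi)$. The following facts are standard. A compact parameter set has a least favorable prior. The risk of its Bayes estimator is analytic, is at most the minimax risk on the set, and equals the minimax risk on the support. The prior is unique, because $\delta_\pi$ determines $\pi$, and so it shares the symmetries of the set.

Write $\pi_h,f_h,\delta_h,R_h,V_h$ for the least favorable prior, marginal density, estimator, risk function, and minimax risk for $B_h$. The subscript $*$ refers to the whole ball. For every prior $\pi$ on the ball,

$$V_*-\mathcal B(\pi)=\int(V_*-R_*)\,d\pi+\int\|\delta_\pi-\delta_*\|^2f_\pi ,\tag{2.1}$$

and both terms are nonnegative.

*Remark.* Say that **condition (S)** holds if the Bayes estimator for the uniform prior on $\|\theta\|=m$ has strictly smaller risk at the origin than on that sphere. The proof of Lemma 3.1 in [1] shows that this risk has no local maximum at a positive radius. Hence (S) implies that $\pi_*$ is the single shell and that $R_*<V_*$ in the open ball. The threshold radii reported in [1] are $1.53499$ for $p=2$ and $1.90799$ for $p=3$.

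**LEMMA 2.1.** *For every $m$, the radial derivative $R_*'(m)$ is positive, and $\pi_*$ gives mass $w>0$ to the sphere $\|\theta\|=m$.*

*Proof.* Let $J$ be the Jacobian matrix of $\delta_*$. The derivatives of $\delta_*$ are posterior cumulants, so they are bounded, and

$$\Delta R_*(\theta)=2E_\theta\operatorname{tr}(J-I)^2+2E_\theta[(\delta_*-\theta)\cdot\Delta\delta_*].$$

The second term integrates to zero against $\pi_*$, since $\delta_*$ is the posterior mean. The first is positive, since $\delta_*$ is bounded. Thus $\Delta R_*>0$ at some support point. That point cannot be an interior maximum, so it lies on the sphere.

Clearly $R_*'(m)\ge0$. Equality would force $R_*''(m)\le0$, and hence $\Delta R_*\le0$ on the sphere. So $R_*'(m)>0$. The sphere is therefore isolated in the support and has positive mass. ∎

Fix $0<m'<m$ such that $R_*'\ge c$ on $[m',m]$. The remaining mass of $\pi_*$ lies in $\|\theta\|\le m'$.

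**A quadrature rule.** Let $\sigma$ be the uniform distribution on the unit sphere, and let $\gamma$ be the law of its first coordinate. Let $q_k$ be the orthonormal polynomials of $\gamma$, with leading coefficients $\kappa_k>0$ and largest zeros $x_k$. By Sections 4.7 and 8.1 of Szegő [12],

$$tq_k=\beta_{k+1}q_{k+1}+\beta_kq_{k-1},\qquad \beta_k\to\tfrac12,\qquad \max_{[-1,1]}|q_k|\le C(k+1)^p,$$

$$\kappa_k\sim 2^k/K,\qquad K^2=\frac{2\Gamma(p/2)^2}{\Gamma(p-1)},\qquad k\arccos x_k\to\zeta_p ,$$

where $\zeta_p$ is the first positive zero of the Bessel function $J_{(p-3)/2}$.

Given $h$, define $n$ by $x_n\le h<x_{n+1}$, and put

$$N=2n,\qquad \tau=\frac{hq_n(h)}{\beta_nq_{n-1}(h)},\qquad W=tq_n-\tau\beta_nq_{n-1}.\tag{2.2}$$

The function $tq_n/q_{n-1}$ increases for $t\ge x_n$. Hence $\tau$ increases from 0 to 1 across the interval, and the extreme zeros of $W$ are $\pm h$. Also $\int W^2d\gamma\ge\beta_{n+1}^2$.

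*Remark.* The parameter $\tau$ measures the relative position $\xi=(h-x_n)/(x_{n+1}-x_n)$. Indeed, $\tau/(1-\tau)=-hq_n(h)/(\beta_{n+1}q_{n+1}(h))$. The Mehler–Heine formula gives $q_n'(y)/q_{n+1}'(y')\to1$ uniformly for $y,y'\in[x_n,x_{n+1}]$, so $\tau=2\xi/(1+\xi)+o(1)$.

Consider the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{n-1},\sqrt\tau\beta_n$. Its characteristic polynomial is $W/\kappa_n$. Its spectral measure $\mu$ at the first basis vector is a symmetric probability measure on the zeros of $W$. This measure has the same moments as $\gamma$ below degree $N$, and $\int q_n^2\,d\mu=\tau$. Thus the numbers $b_k=\int q_k\,d(\mu-\gamma)$ satisfy

$$b_k=0\quad(k<N),\qquad b_N=-(1-\tau)\kappa_N/\kappa_n^2=-(1-\tau)(K+o(1)).\tag{2.3}$$

**Harmonics of the marginal density.** With $(a)_k=\Gamma(a+k)/\Gamma(a)$, set

$$i_k(z)=\sum_{j\ge0}\frac{(z/2)^{k+2j}}{j!\,(p/2)_{k+j}}=\Gamma(p/2)(2/z)^{p/2-1}I_{k+p/2-1}(z).$$

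Write $f_*=\phi F(r)$. Then $e^{-m^2/2}\le F\le e^{mr}$ and $0\le F'/F\le m$. For $0\le s\le m$ define

$$g_{k,s}(x)=\frac{e^{-s^2/2}i_k(sr)}{F(r)}\,q_k(x_1/r),\qquad g_k=g_{k,m}.$$

The Funk–Hecke formula gives

$$g_k(x)f_*(x)=\int\phi(x-mu)q_k(u_1)\,d\sigma(u).\tag{2.4}$$

For a prior on the ball that is symmetric about the first axis, it also gives

$$\frac{f_\pi}{f_*}=\sum_{k\ge0}\int g_{k,\|\theta\|}\;q_k(\theta_1/\|\theta\|)\,d\pi(\theta).\tag{2.5}$$

Terms with different $k$ are orthogonal for the form $\langle u,v\rangle=\int(\nabla u\cdot\nabla v)f_*$.

Since $i_k'=(k/z)i_k+i_{k+1}$ and $0\le i_{k+1}\le i_k$, the radial factor $G$ of $g_{k,s}$ satisfies $|G'/G-k/r|\le m$ when $s>0$. Together with the series for $i_k$, this yields

$$|g_k|+\|\nabla g_k\|\le C^k(1+r)^ke^{mr}/k!\qquad(k\ge1).\tag{2.6}$$

**LEMMA 2.2.** *Let $\lambda_k=\langle g_k,g_k\rangle$. As $k\to\infty$,*

$$\lambda_k\sim\frac{e^{3m^2/4}\,k\,(m^2/2)^k}{w\,(p/2)_k\,i_0(m\sqrt{2k})}.$$

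*In particular, $\lambda_k=k^{-k}e^{O(k)}$, and $\lambda_{k+2}/\lambda_k$ is of exact order $k^{-2}$. Moreover, $\langle g_{k,s},g_{k,s}\rangle\le C(s/m)^{2k}\lambda_k$ for $k\ge1$.*

*Proof.* Integration in polar coordinates gives

$$\lambda_k=\frac{(m^2/2)^k}{(p/2)_k}\,E\left[\left\{\Big(\frac{G'}{G}\Big)^2+\frac{k(k+p-2)}{r^2}\right\}\frac{e^{-m^2}H^2}{F(r)}\right],$$

where $r^2\sim\chi^2_{2k+p}$ and

$$H=\sum_{j\ge0}\frac{(mr/2)^{2j}}{j!\,(k+p/2)_j}\le e^{m^2r^2/(4k)}.$$

In probability, the expression in braces is asymptotic to $k$, and $H\to e^{m^2/2}$. Also $r-\sqrt{2k}$ converges in law to $Y\sim N(0,\frac12)$. By Lemma 2.1, $F(r)\sim we^{-m^2/2}i_0(mr)$ as $r\to\infty$, so $F(\sqrt{2k})/F(r)$ converges in law to $e^{-mY}$. This ratio is at most $e^{m|r-\sqrt{2k}|}$.

That bound, $H$, and $k/r^2$ all have bounded moments of every fixed order as $k\to\infty$. The expectations therefore converge, and $Ee^{-mY}=e^{m^2/4}$ gives the formula.

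The radial factor of $g_{k,s}$ is at most $e^{m^2/2}(s/m)^k$ times that of $g_k$, and its logarithmic derivative obeys the same bound. The same calculation gives the last assertion. ∎

From now on, limits are taken along an arbitrary sequence $h\to1$. Consider polynomials $Q=\sum_{k\le d}Q_kq_k$, one for each $h$, with $d$ of exact order $n$. Call $Q$ *tame of order $d$* if

- all its coefficients are bounded by a fixed power of $n$, and
- $Q_{d-j}=O(1)$ for each fixed $j$.

For example, $W$ is tame of order $n+1$.

**LEMMA 2.3.** *A product of tame polynomials is tame, and the orders add. If $Q$ is tame of order $d$ and is divisible by $t^2-h^2$, then the quotient is tame of order $d-2$.*

*Proof.* The first condition is equivalent to a polynomial bound on $\max_{[-1,1]}|Q|$. Products preserve such a bound. So does the division, by Markov's inequality, because the quotient is a second divided difference of $Q$.

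For the second condition, substitute $t=(z+z^{-1})/2$. If $p=2$, then $q_k=(z^k+z^{-k})/\sqrt2$. If $p>2$, the coefficient of $z^{k-2j}$ in $q_k$ is $2^{-k}\kappa_kA_jA_{k-j}/A_k$, where $A_j=(p/2-1)_j/j!$; see [12, (4.9.19)]. For fixed $j$ these coefficients converge as $k\to\infty$, and the leading one tends to $1/K$.

By triangularity, the second condition is therefore equivalent to boundedness of the coefficient of $z^{d-j}$ for each fixed $j$. This property is preserved by products, and by multiplication with the expansion at infinity of

$$(t^2-h^2)^{-1}=4z^{-2}\big(1+(2-4h^2)z^{-2}+z^{-4}\big)^{-1}.\qquad∎$$

## 3. MAIN RESULTS

The first lemma is a stability property of the quadrature rule. The next three show that it applies to $\pi_h$. The fifth supplies the upper bound on the number of parallels.

**LEMMA 3.1.** *Let $\nu$ be a symmetric positive measure on $[-h,h]$, and let $a_k=\int q_k\,d(\nu-\gamma)$. Suppose that*

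$$|a_N|\le|b_N|+o(1),\qquad |a_{N-2j}|\le(C/n)^j+C\rho^n\quad(1\le j\le n).\tag{3.1}$$

*Then:*

(i) *$a_{N+2j}=O(1)$ for each fixed $j\ge0$;*

(ii) *$a_N=b_N+o(1)$ and $\int W^2d\nu\to0$;*

(iii) *$|a_N|+|a_{N+2}|$ is eventually bounded away from zero;*

(iv) *the matrix $(\int q_iq_l\,d\nu)_{0\le i,l\le n}$ differs from $\operatorname{diag}(1,\dots,1,\tau)$ by $o(1)$ in operator norm.*

*Proof.* The $a_k$ of odd index vanish. If $Q$ is tame of order $d$ and $d-N$ is constant, then

$$\int Q\,d\nu=\int Q\,d\gamma+\sum_{k\ge N}Q_ka_k+O(1/n).\tag{3.2}$$

To see this, split the terms $Q_{N-2j}a_{N-2j}$ at a large fixed value of $j$. Below that value the coefficients of $Q$ are bounded. Above it, (3.1) outweighs their polynomial growth.

(i) By (3.2), $\int q_n^2\,d\nu=O(1)$. The polynomial $t^{2j}q_n^2$ is tame of order $N+2j$, and its top coefficient $\kappa_n^2/\kappa_{N+2j}$ is bounded away from zero. Its $\nu$-integral lies between $0$ and $\int q_n^2\,d\nu$. Now use (3.2) and induction on $j$.

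(ii) The polynomial $Q=W^2/(h^2-t^2)$ is tame of order $N$, with $Q_N=-\kappa_n^2/\kappa_N\to-1/K$. It vanishes on the support of $\mu$, and $Q\ge W^2$ on $[-h,h]$. Hence

$$0\le\int W^2d\nu\le\int Q\,d(\nu-\mu)=Q_N(a_N-b_N)+O(1/n).$$

Thus $a_N\le b_N+o(1)$. Since $b_N\le0$, (3.1) gives the reverse inequality. Both assertions follow.

(iii) Apply (3.2) to $W^2$. Its $\nu$-integral tends to zero, while its $\gamma$-integral is at least $\beta_{n+1}^2$.

(iv) The coefficients of every product $q_iq_l$ are bounded by $Cn^p$. For a large fixed $j_0$, the entries with $i+l\le N-2j_0$ therefore differ from those of the identity by $O(n^{-2})$, uniformly. Only boundedly many entries remain. By (3.2), they differ from those of the identity by $O(1/n)$, except for the last diagonal entry. That entry is $1+a_N\kappa_n^2/\kappa_N+O(1/n)=\tau+o(1)$. ∎

**LEMMA 3.2.** *The difference $D=V_*-V_h$ satisfies $D\le w^2\lambda_N(b_N^2+o(1))$.*

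*Proof.* Replace the outer shell of $\pi_*$ by uniform distributions on parallels, with total mass $w$ and heights distributed according to $\mu$. Once $mh\ge m'$, the resulting prior $\pi$ is carried by $B_h$. The first term in (2.1) vanishes for $\pi$. By (2.5), $f_\pi/f_*=1+u$, where $u=w\sum_{k\ge N}b_kg_k$. Therefore

$$D\le\int\|\delta_\pi-\delta_*\|^2f_\pi=\int\frac{\|\nabla u\|^2}{1+u}f_* .$$

By (2.6), $u\to0$ uniformly on $r\le n^{3/4}$. Since $\|\delta_\pi-\delta_*\|\le2m$, the rest of the space contributes $O(e^{-n^{3/2}/3})=o(\lambda_N)$. Thus

$$D\le(1+o(1))\,w^2\sum_{k\ge N}b_k^2\lambda_k+o(\lambda_N).$$

Lemma 3.1(i), applied to $\mu$, bounds $b_{N+2j}$ for each fixed $j$. Also $|b_k|\le Ck^p$ and $\lambda_{N+2j}\le(C/n^2)^j\lambda_N$. So the terms with $k>N$ contribute $o(\lambda_N)$. ∎

Put

$$g=f_h/f_*-1,\qquad \eta=\delta_h-\delta_*=\nabla g/(1+g).$$

By (2.1) and Lemmas 2.2 and 3.2,

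$$\int\|\eta\|^2f_h\le D\le C^nn^{-2n}.\tag{3.3}$$

**LEMMA 3.3.** *For $h$ close to 1,*

$$\int(g^2+\|\eta\|^2)f_*\le C^nn^{-2n},\tag{3.4}$$

*and $\pi_h$ has no support in $m'\le\|\theta\|<m$. Under (S), it has no support in $\|\theta\|<m$.*

*Proof.* Suppose that $0\le\psi\le Ce^{Cr}$, and that two weights $\omega_1,\omega_2$ lie between $C^{-1}e^{-Cr}\phi$ and $Ce^{Cr}\phi$. Splitting the integral at $r=n^{3/4}$ shows that

$$\int\psi\,\omega_1\le C^n\int\psi\,\omega_2+Ce^{-n^{3/2}/3}.\tag{3.5}$$

The functions $\phi$, $f_h$, $f_*$, and $f_*^2/\phi$ are such weights.

Let $\ell=\log(1+g)$ and $\bar\ell=\int\ell\phi$. Then $\nabla\ell=\eta$ and $|\ell|\le C+2mr$. The Gaussian Poincaré inequality, (3.3), and (3.5) give

$$\int(\ell-\bar\ell)^2\phi\le\int\|\eta\|^2\phi\le C^nn^{-2n}.$$

Since $e^\ell$ has mean one under $f_*$,

$$\int g^2f_*\le\int(e^\ell-e^{\bar\ell})^2f_*\le C\int(\ell-\bar\ell)^2e^{4mr}f_* .$$

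Another use of (3.5) proves (3.4).

Next,

$$R_h(\theta)-R_*(\theta)=\int\big[2\eta\cdot(\delta_*-\theta)+\|\eta\|^2\big]\phi(x-\theta)\,dx.\tag{3.6}$$

By (3.4) and the Cauchy–Schwarz inequality, this function and its gradient are bounded on the ball by $C^nn^{-n}$.

Let $\theta\in B_h$ satisfy $m'\le\|\theta\|<m$. Keep $\theta_1$ fixed, and increase the length of $(\theta_2,\dots,\theta_p)$ from its value $s$ to $s'=(m^2-\theta_1^2)^{1/2}$. This gives a point $\theta'\in B_h$ on the sphere. Here $s'\ge m(1-h^2)^{1/2}\ge c/n$ and $m-\|\theta\|\ge s'(s'-s)/(2m)$. Consequently

$$R_h(\theta')-R_h(\theta)\ge(c/n-C^nn^{-n})(s'-s)>0,$$

and $\theta$ is not a support point.

Under (S), $R_*$ is bounded away from $V_*$ on $\|\theta\|\le m'$. Since $R_h\to R_*$ uniformly and $V_h\to V_*$, that set is excluded as well. ∎

Let $w\nu$ be the image under $\theta\mapsto\theta_1/m$ of the part of $\pi_h$ on the sphere. Then $\nu$ is a symmetric measure on $[-h,h]$ of mass at most $1/w$. Define $a_k$ from $\nu$ as in Lemma 3.1. The rest of $\pi_h$ lies in $\|\theta\|\le m'$, so (2.5) and the last assertion of Lemma 2.2 give

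$$\langle g,g_k\rangle=\lambda_k\big(wa_k+O(\rho^k)\big)\qquad(k\ge1).\tag{3.7}$$

**LEMMA 3.4.** *The measure $\nu$ satisfies (3.1), and $D=w^2\lambda_N(b_N^2+o(1))$.*

*Proof.* First let $n<k\le N$. Since $f_*\nabla g=f_h\eta$, (3.3) gives

$$\langle g,g_k\rangle^2\le D\int\|\nabla g_k\|^2(1+g)f_* .$$

By (2.6), $(\int\|\nabla g_k\|^4f_*)^{1/2}\le C^kk^{-k}\le C^k\lambda_k$. In view of (3.4), the integral in the display is $(1+o(1))\lambda_k$, uniformly in these $k$. Hence

$$w|a_k|\le(1+o(1))(D/\lambda_k)^{1/2}+C\rho^k.\tag{3.8}$$

Lemmas 2.2 and 3.2 now give (3.1) for all indices above $n$.

Now let $0\le k\le n$, and choose $l\in\{n,n+1\}$ of the same parity as $k$. The function

$$P(\theta)=(\|\theta\|/m)^l\,q_k(\theta_1/\|\theta\|)$$

is a homogeneous polynomial of degree $l$. It is bounded on the ball by $Cn^p$, so the absolute values of its coefficients sum to at most $C^n$.

Each monomial of degree $l$ in $\theta$ has as an unbiased estimator a product of Hermite polynomials, whose squared norm in $L^2(\phi)$ is at most $l!$. By (3.4) and (3.5),

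$$\left|\int P\,d(\pi_h-\pi_*)\right|\le C^n\left(l!\int g^2f_*^2/\phi\right)^{1/2}\le C^nn^{-n/2}.$$

The integral on the left equals $wa_k+O(n^p(m'/m)^n)$. Thus $|a_k|\le C\rho^n$, and (3.1) is proved.

Lemma 3.1(ii) now gives $a_N=b_N+o(1)$. Inequality (3.8) with $k=N$ then provides a lower bound on $D$ that matches Lemma 3.2. ∎

On the sphere, $R_h$ depends only on $v=\theta_1^2/m^2$. Write $R_h-V_h=\Phi(v)$ there, for $0\le v\le1$.

**LEMMA 3.5.** *The function $\Phi$ is smooth on $[0,1]$. For $d=n$ and for $d=n+1$, uniformly on $[0,1]$,*

$$\Phi^{(d)}(v)=-2w\,d!\,\kappa_{2d}\lambda_{2d}\,\big(a_{2d}+o(1)\big).$$

*Proof.* For $k\ge1$ let $\hat R_k=\int R_h(mu)q_k(u_1)\,d\sigma(u)$. Differentiation of (2.4) gives

$$f_*\nabla g_k=\int(mu-\delta_*)\,\phi(x-mu)q_k(u_1)\,d\sigma(u).$$

Use this in (3.6), noting that $R_*$ is constant on the sphere and that $\eta=\nabla g-g\eta$. The result is

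$$\hat R_k=-2\langle g,g_k\rangle+e_k,\qquad e_k=\int\big(2g\,\eta\cdot\nabla g_k+\|\eta\|^2g_k\big)f_* .\tag{3.9}$$

Let $k\ge N$. On $r\le n^{3/4}$, the bound (2.6) is at most $C^kk^{-k/4}$. By (3.4), this region contributes at most $C^kk^{-k/4}\lambda_N$ to $|e_k|$. On the complement, the Cauchy–Schwarz inequality, (2.6), and the bounds $\|\eta\|\le2m$ and $|g|\le Ce^{2mr}$ give a contribution of at most $C^kk^{-k/2}e^{-n^{3/2}/6}$. Hence

$$|e_k|\le C^kk^{-k/4}\lambda_N\qquad(k\ge N).\tag{3.10}$$

Now $\Phi(v)$ is a constant plus $\sum_{l\ge1}\hat R_{2l}\,q_{2l}(\sqrt v)$. As a polynomial in $v$, the function $q_{2l}(\sqrt v)$ has degree $l$, leading coefficient $\kappa_{2l}$, and all its zeros in $[0,1]$. Its $d$th derivative is therefore at most $d!\,\kappa_{2l}\binom ld$ in absolute value on $[0,1]$. By (3.7), (3.9), and (3.10), the series may be differentiated term by term any number of times.

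Differentiate $d$ times and divide by $d!\,\kappa_{2d}\lambda_{2d}$. Terms with $l<d$ disappear. The remainders $e_{2l}$ contribute at most

$$\frac{\lambda_N}{\lambda_{2d}}\sum_{k\ge N}C^kk^{-k/4}=o(1).$$

By (3.7), the main term with $l=d$ contributes $-2wa_{2d}+o(1)$. Since $\binom{d+j}{j}\le(d+1)^j$ and $\lambda_{2d+2j}\le(C/n^2)^j\lambda_{2d}$, the other main terms contribute at most

$$\sum_{j\ge1}(C/n)^j\big(1+|a_{2d+2j}|\big).$$

This sum tends to zero, by Lemma 3.1(i) and the bound $|a_k|\le Ck^p$. ∎

**THEOREM 3.1.** *Fix $p\ge2$, $m>0$, and $\varepsilon>0$. For $x_n\le h<x_{n+1}$, define $\tau$ and $W$ by (2.2). There is an $h_0<1$ such that (a) and (b) hold whenever $h_0<h<1$.*

(a) *The support of $\pi_h$ meets the boundary of $B_h$ in $L$ parallels, where $n\le L\le n+2$. Moreover, $L\ge n+1$ if $\tau\ge\varepsilon$, and $L\le n+1$ if $\tau\le1-\varepsilon$. Under (S), these parallels are the entire support.*

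(b) *If $\varepsilon\le\tau\le1-\varepsilon$, there are exactly $n+1$ parallels, and two of them are the rims at heights $\pm h$. Let $\widetilde W$ be the polynomial of degree $n+1$ that vanishes at their heights and has the same leading coefficient as $W$. Then $\int(\widetilde W-W)^2d\gamma\le\varepsilon\int W^2d\gamma$.*

*Furthermore, as $h=\cos\alpha\to1$,*

$$V_*-V_h=\big[(1-\tau)^2+o(1)\big]\,K^2w\,e^{3m^2/4}\,\frac{2n\,(m^2/2)^{2n}}{(p/2)_{2n}\;i_0(2m\sqrt n)},\tag{3.11}$$

*where $w$ is the mass of the outer shell of $\pi_*$, so that $w=1$ under (S). With no restriction on $\tau$,*

$$L\sim\frac{\zeta_p}{\alpha},\qquad \log(V_*-V_h)\sim-\frac{2\zeta_p}{\alpha}\log\frac1\alpha .\tag{3.12}$$

*Proof.* It suffices to argue along an arbitrary sequence $h\to1$. Once $mh>m'$, Lemma 3.3 shows that all support points on the boundary of $B_h$ lie on the sphere. It also gives the assertion under (S). Thus $L$ is the number of points in the support of $\nu$. By Lemma 3.4, Lemma 3.1 applies to $\nu$.

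The matrix in Lemma 3.1(iv) has rank at most $L$. Its rank is eventually at least $n$, and it is $n+1$ when $\tau\ge\varepsilon$. This proves the lower bounds.

By Lemmas 3.1(iii) and 3.5, for $h$ close to 1 there is a $d\in\{n,n+1\}$ such that $\Phi^{(d)}$ has no zero in $[0,1]$. If $\tau\le1-\varepsilon$, then (2.3) and Lemma 3.1(ii) allow the choice $d=n$. By Rolle's theorem, $\Phi$ has at most $d$ zeros in $[0,1]$, counted with multiplicity.

Now $\Phi\le0$ on $[0,h^2]$, and $\Phi(t^2)=0$ on the support of $\nu$. So:

- a pair of support points $\pm t$ with $0<t<h$ uses at least two zeros;
- the point $0$ uses at least one;
- the pair $\pm h$ uses at least one.

Hence $L\le d+1$, and equality requires the rims. This proves (a) and the first assertion of (b).

By symmetry, $\widetilde W-W$ has degree at most $n-1$. Lemma 3.1(iv) and (ii) give

$$\int(\widetilde W-W)^2d\gamma\le(1+o(1))\int(\widetilde W-W)^2d\nu=(1+o(1))\int W^2d\nu\to0 .$$

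Since $\int W^2d\gamma$ is bounded away from zero, (b) follows.

Formula (3.11) follows from (2.3) and Lemmas 2.2 and 3.4. Finally, $V_h$ is nondecreasing in $h$. Applying (3.11) at $x_n$ and at $x_{n+1}$, where $\tau=0$, gives $\log(V_*-V_h)=-2n\log n+O(n)$. Since $n\alpha\to\zeta_p$, (3.12) follows. ∎

*Remark.* When $p=2$, a parallel is a pair of points and $x_n=\cos(\pi/2n)$. In case (b), the uniform distribution on the circle is therefore replaced by exactly $2\lceil\pi/(2\alpha)\rceil$ atoms. When $p=3$, the parallels are circles of latitude and the $x_n$ are the largest zeros of the Legendre polynomials. Table I lists the constants.

**TABLE I.** Constants in Theorem 3.1

| $p$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\zeta_p$ | $\pi/2$ | 2.4048 | $\pi$ | 3.8317 |
| $K^2$ | 2 | $\pi/2$ | 1 | $3\pi/16$ |

## 4. COMMENTS

Theorem 3.1 does not give a numerical value of $h_0$. In the short transition interval around $x_n$ it leaves two possible counts, $n$ and $n+1$. When $\pi_*$ has inner shells, the theorem does not say whether they also break up. Bounds that cut the ball in several coordinates destroy the axial symmetry and are not treated.

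The shell also breaks up when a small disc is slightly flattened. Berry [1] noted the difficulty of general elliptical bounds. For the channel capacity problem on an ellipse, Dytso, Barletta, and Kramer [13] state a finiteness theorem and ask how the number of atoms grows as the ellipse becomes circular. The following result counts the atoms in the estimation problem. Unlike Theorem 3.1, it requires the parameter set to be small.

For $c>0$ let $M_j=(2j-1)!!\,c^j$, with $M_0=1$. These are the even moments of $N(0,c)$. Put

$$T_n(c)=(M_{|i-j|})_{0\le i,j\le n},\qquad c_n=\sup\{c:T_n(c)\text{ is positive definite}\}.$$

For $c'<c$, the matrix $T_n(c')$ is the entrywise product of $T_n(c)$ and the positive definite matrix $((c'/c)^{|i-j|})$. Hence $T_n(c)$ is positive definite for $c<c_n$ and is not positive semidefinite for $c>c_n$. The first values are $c_0=\infty$, $c_1=1$, $c_2=1/\sqrt3$, and $c_3\approx0.4038$. Positive definiteness requires $M_n<1$ and follows from $2\sum_{j=1}^nM_j<1$, so Stirling's formula gives $c_n\sim e/(2n)$.

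**THEOREM 4.1.** *Let $p=2$, and fix $c$ with $c_n<c<c_{n-1}$. For all sufficiently small $a$, the least favorable prior for the solid ellipse with semiaxes $a$ and $a(1-2ca^2)^{1/2}$ has exactly $2n$ support points.*

*Proof.* Put $s=a^2$ and $\theta=au$. Let $\Lambda(y)=\log\int e^{y\cdot u-s\|u\|^2/2}\,d\pi$, where $\pi$ is least favorable. With $Z$ standard normal, the risk is given by

$$R/s=\|u\|^2-2u\cdot E\nabla\Lambda(su+aZ)+E\|\nabla\Lambda(su+aZ)\|^2 .$$

Since $\|u\|\le1$ under $\pi$, the function $\nabla\Lambda$ is holomorphic and uniformly bounded for $\|\operatorname{Im}y\|<1$. In the last two terms, the Taylor part of degree $k\ge1$ in $u$ is therefore $O(C^ks^{k-1})$. Thus $R$ is strictly convex on the ellipse for small $s$, and $\pi$ lies on the boundary.

Along a subsequence $s\to0$, the law of $u$ converges to that of some $U=(\cos\Theta,\sin\Theta)$, symmetric in both axes. For fixed $k$, the Taylor part just described is $-2s^{k-1}/(k-1)!$ times the $k$th cumulant of $u\cdot U$, up to $o(s^{k-1})$.

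On the boundary $u=(\cos t,(1-2cs)^{1/2}\sin t)$, write

$$\Psi(t)=(V-R)/s=\sum_{j\ge0}\psi_j\cos2jt,$$

where $V$ is the minimax risk. Here $\|u\|^2=1-cs+cs\cos2t$, and only Taylor parts of degree at least $2j$ contribute to $\psi_j$. Let $\chi_{2j}$ be the cumulant of order $2j$ of $e^{i\Theta}$. For $j\ge1$,

$$|\psi_j|\le C^js^{2j-1},\qquad \psi_j=\frac{4^{1-j}s^{2j-1}}{(2j-1)!}\big[\chi_{2j}-c\,\mathbf 1_{\{j=1\}}+o(1)\big].$$

Let $k$ be the least index for which $E\cos2k\Theta\ne M_k$. Since $T_n(c)$ is not positive semidefinite, $k\le n$. For $j=k$ the bracket tends to $E\cos2k\Theta-M_k$, which is not zero.

Divide $\Psi$ by $\max_{0\le j\le k}|\psi_j|$ and pass to a further subsequence. The limit, uniform on a complex strip, is a nonzero trigonometric polynomial $P=\sum_{j\le k}P_j\cos2jt$ with

$$P\ge0,\qquad EP(\Theta)=0,\qquad P_k\,(E\cos2k\Theta-M_k)\ge0 .$$

It follows that $\sum_jP_jM_j\le0$. Let $d$ be the largest index with $P_d\ne0$. By the Fejér–Riesz theorem, this sum is the value of the quadratic form of $T_d(c)$ at a nonzero vector. Since $T_{n-1}(c)$ is positive definite, $d=k=n$.

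The polynomial $P$ has at most $4n$ zeros per period $2\pi$, and each support point is a multiple zero of $\Psi$. By Hurwitz's theorem, there are eventually at most $2n$ support points.

Conversely, the nonsingular matrix $T_{n-1}(c)$ is a moment matrix of $e^{2i\Theta}$, so this variable takes at least $n$ values. By central symmetry, $U$ takes at least $2n$ values, and hence $\pi$ eventually has at least $2n$ support points. Every sequence $s\to0$ has a subsequence of this kind, which proves the theorem. ∎
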